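# How many cells does sequential bounding need for appointment scheduling?

Claude

*Autonomous unpublished manuscript*

Sequential bounding methods set appointment times by dividing the support of the job durations into cells and replacing each cell by its conditional mean. This article asks what the best choice of $K$ cells can achieve when there are $n$ job allowances. Durations are independent, identically distributed and continuous, with a finite fourth moment. Waiting and idling costs are linear and the same for all jobs, so the optimal cost is of order $n$. Let $r=(\log K)/n$ tend to zero. If $K$ grows faster than every power of $n$, the best lower bound from cells of arbitrary shape is asymptotic to an explicit constant times $n(r\log(1/r))^{1/4}$. For bounded durations and $K\ge n^2$, the best bound from rectangular cells has order $n(r\log(1/r))^{1/2}$. We also show that a weak bound forces a poor schedule. It follows that $e^{\Theta(n)}$ cells are necessary and sufficient to certify any fixed fraction of the optimal cost. With bounded durations and polynomially many rectangles, the computed schedule improves on the mean value schedule by a factor of at most $O(\log n)$.

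## 1. Introduction

A clinic or operating room fixes its appointments before the job durations are known, and must balance customer waiting against server idling. Denton and Gupta (2003) formulated this decision as a two-stage stochastic linear program and solved it by sequential bounding. Their algorithm partitions the support of the durations into rectangles and solves the problem in which each rectangle is collapsed to its conditional mean. This yields a schedule and a lower bound on the optimal cost. The partition is refined until an upper bound confirms that the schedule is good. In their experiments the schedules were considerably better than the upper bound guaranteed, and they suggested the method for approximating large instances.

A uniform grid has exponentially many cells, but that says little about an adaptive method, which can place its cells where they matter. The natural question is how strong the bound, and how good the schedule, can be when the $K$ cells are chosen in the best possible way.

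Conditional mean bounds go back to Huang *et al.* (1977), and adaptive rectangular refinement is developed in Frauendorfer and Kall (1988). Later work allows other shapes. Song and Luedtke (2015) showed that problems with simple recourse have an exact partition whose size does not depend on the number of scenarios. Ramirez-Pico and Moreno (2022) extended adaptive partitioning to continuous distributions. Forcier and Leclère (2022) characterized the partitions that are exact at a given first-stage decision. These results do not determine how much is lost with a given budget of cells.

Another line of research concerns computational complexity. Two-stage linear programs are #P-hard to solve to very high accuracy (Hanasusanto *et al.*, 2016; Buchheim, 2026). Appointment scheduling, however, is tractable. Begen and Queyranne (2011) solve it for independent integer durations in time polynomial in the number of jobs and the largest duration. Begen *et al.* (2012) show, for discrete durations, that polynomially many samples give a near-optimal schedule. An obstacle at constant accuracy must therefore come from the act of partitioning.

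This article shows that there is such an obstacle and determines its size, for independent and identically distributed (i.i.d.) durations, identical costs and a subexponential number of cells. For arbitrary cells we obtain a fourth-root law with its exact constant. For rectangles and bounded durations we obtain a square-root law up to constant factors. Thus, over a wide range of budgets, the fraction of the optimal cost that rectangles can certify is of the order of the *square* of the fraction that arbitrary cells can certify. The limits hold for every refinement rule and need no complexity assumption. We know of no earlier result of this kind for the problem.

Several tools are borrowed. The description of waiting by families of intervals appears in Mak *et al.* (2015). Kingman's (1962) inequality is applied to schedules with constant slack by de Kemp *et al.* (2021). Bounding conditional means by relative entropy is standard; see, for example, Russo and Zou (2020). Our rectangular construction adapts the classical rearrangement of the Haar system (Kashin and Saakyan, 1989). The matching estimate is related to the maximal inequality of Karagulyan (2020).

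Section 2 gives the model and shows that exponentially many cells suffice. Section 3 states the main results, Section 4 discusses their consequences, and Section 5 concludes. The partitions are constructed in Appendix A and the remaining proofs are in Appendix B.

## 2. Formulation and preliminary analysis

A single server processes $n+1$ jobs in a fixed order, and customers are punctual. We use the following notation:

- $\mathbf x\ge0$ = vector of allowances for the first $n$ jobs;
- $\mathbf Z$ = vector of their durations, which are i.i.d. with a continuous distribution function, mean $\mu\ge 0$ and variance $\sigma^2\in(0,\infty)$;
- $\mathbf X=\mathbf Z-\mu\mathbf 1$ and $\mathbf y=\mathbf x-\mu\mathbf 1$;
- $\alpha=\min_t E|Z_1-t|>0$, the mean deviation from a median;
- $c^w,c^s>0$ = unit costs of waiting and idling;
- $\rho=c^s/c^w$ and $c_{\min}=\min(c^w,c^s)$.

Logarithms are natural. Implied constants may depend on the duration distribution and the costs. Tardiness is discussed in Section 4.2.

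For $\mathbf v\in\mathbb R^n$ let $W_0=0$ and
$$W_i(\mathbf v)=(W_{i-1}(\mathbf v)+v_i)^+,\qquad S_i(\mathbf v)=(W_{i-1}(\mathbf v)+v_i)^-,$$
where $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. Total waiting and total idling are
$$T(\mathbf v)=\sum_{i=1}^nW_i(\mathbf v),\qquad S(\mathbf v)=\sum_{i=1}^nS_i(\mathbf v)=W_n(\mathbf v)-\sum_{i=1}^n v_i .$$
The problem is to minimize
$$Q(\mathbf x)=E[c^wT(\mathbf X-\mathbf y)+c^sS(\mathbf X-\mathbf y)].$$
Denote the optimal value by $Q^*$.

Let $\mathcal P$ be a finite measurable partition of the support, ignoring null sets, and let $\mathbf m=E[\mathbf X\mid\mathcal P]$. The *aggregated problem* is
$$B(\mathcal P)=\min_{\mathbf x\ge0}Q_{\mathcal P}(\mathbf x),\qquad Q_{\mathcal P}(\mathbf x)=E[c^wT(\mathbf m-\mathbf y)+c^sS(\mathbf m-\mathbf y)].\tag{1}$$
Write $B_n(K)$ for the supremum of $B(\mathcal P)$ over partitions with at most $K$ cells. Write $B_n^\square(K)$ for the supremum when every cell must be a product of intervals.

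Since $W_i(\mathbf v)=\max_{0\le j\le i}(v_{j+1}+\dots+v_i)$, the functions $W_i$, $T$ and $S$ are convex and subadditive. Jensen's inequality gives $B(\mathcal P)\le Q^*$.

For an interval of indices $I=\{a,\dots,b\}$, define the *ramp* $\mathbf R_I$ to have entry $b-i+1$ at each $i\in I$ and zero elsewhere. Then
$$T(\mathbf v)=\max_{\mathcal F}\sum_{I\in\mathcal F}\mathbf R_I\cdot\mathbf v,\tag{2}$$
where $\mathcal F$ ranges over families of disjoint intervals. Indeed, $W_i\ge v_a+\dots+v_i$ for $i\in I$. Equality holds when $I$ is a *busy period*, that is, a maximal run of indices with $W_i>0$.

If $\mathbf Y$ has i.i.d. centered entries of variance $v$, the inequalities of Kingman (1962) and Doob give, for $s>0$,
$$EW_i(\mathbf Y-s\mathbf 1)\le \frac{v}{2s},\qquad EW_i(\mathbf Y)\le2\sqrt{vi}.\tag{3}$$
Taking $\mathbf y=s\mathbf 1$ in (1) and using $EW_n(\mathbf m-s\mathbf 1)\le EW_n(\mathbf X)$, we obtain
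$$B(\mathcal P)\le c^sns+c^wET(\mathbf m-s\mathbf 1)+2c^s\sigma\sqrt n.\tag{4}$$

**Proposition 1.** *We have $c_{\min}\alpha n\le Q^*=O(n)$. For each $\epsilon>0$ there is an $N$, independent of $n$, such that $B_n^\square(N^n)\ge(1-\epsilon)Q^*$.*

**Proof.** The sum $W_i+S_i$ equals $|W_{i-1}+Z_i-x_i|$. Its mean is at least $\alpha$, because $Z_i$ is independent of $W_{i-1}$. The upper bound on $Q^*$ follows from (3) with $\mathbf y=\sigma\mathbf 1$.

Now divide every coordinate into the same $N$ intervals. The entries of $\mathbf X-\mathbf m$ are i.i.d. and centered, and their variance $v$ can be made arbitrarily small. Subadditivity and (3) give
$$Q(\mathbf x+s\mathbf 1)\le Q_{\mathcal P}(\mathbf x)+c^sns+(c^wn+c^s)\frac v{2s}.$$
With $s=\sqrt v$ this yields $Q^*\le B(\mathcal P)+O(n\sqrt v)$. ■

## 3. Limits of aggregation

In this section $n\to\infty$, $K=K(n)\ge2$, and
$$r=\frac{\log K}{n}\to0,\qquad \ell=\log(1/r).$$

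### 3.1. *Cells of arbitrary shape*

**Proposition 2.** *Suppose that $EZ_1^4<\infty$, and let*
$$\kappa=\frac{2}{\sqrt3}\,\sigma\,(c^w)^{1/4}(c^s)^{3/4}.$$

*(a) For every such sequence $K(n)$, $\;B_n(K)\le(\kappa+o(1))\,n\,(r\ell)^{1/4}$.*

*(b) If $\log K/\log n\to\infty$, then $B_n(K)\sim\kappa\, n\,(r\ell)^{1/4}$.*

*(c) If $K\ge n^2$, then $B_n(K)=\Theta(n(r\ell)^{1/4})$.*

**Proof.** See Appendix A.1 for the lower bounds and Appendix B.1 for part (a). ■

The extremal partition divides the session into long stretches. In each stretch it records only which of many candidate intervals has the largest value of $\mathbf R_I\cdot\mathbf X$. This costs little information and produces one long, shallow busy period per stretch. Its location is random, so a fixed schedule cannot anticipate it.

### 3.2. *Rectangular cells*

A rectangle cannot record that a sum of many durations is slightly too large without restricting the durations individually. This changes the exponent.

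**Proposition 3.**

*(a) If the durations are bounded, then $B_n^\square(K)=O(n(r\ell)^{1/2})$.*

*(b) If $K\ge n^2$, then $B_n^\square(K)=\Omega(n(r\ell)^{1/2})$. The bound is attained by successive splits along single coordinates.*

*(c) If $Ee^{t|Z_1|}<\infty$ for some $t>0$, then $B_n^\square(K)=O(nr^{1/2}\ell^{3/2})$.*

**Proof.** See Appendix A.2 for part (b) and Appendix B.2 for parts (a) and (c). ■

### 3.3. *Quality of the schedule*

A weak lower bound could in principle accompany a good schedule. The next result excludes this.

**Proposition 4.** *There is a constant $c>0$ such that, for every $n$, every partition $\mathcal P$ and every schedule $\mathbf x$,*
$$Q(\mathbf x)\,\big(Q_{\mathcal P}(\mathbf x)+\sqrt n\big)\ge cn^2 .$$
*In particular, every optimal solution $\mathbf x$ of the aggregated problem satisfies*
$$\frac{Q(\mathbf x)}{Q^*}=\Omega\!\left(\frac{Q^*}{B(\mathcal P)+\sqrt n}\right).$$

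**Proof.** See Appendix B.3. ■

## 4. Insights and examples

### 4.1. *Polynomial and exponential budgets*

Table 1 specializes Propositions 2–4 to a polynomial number of cells.

**Table 1.** Bounded durations and $K=\lceil n^\gamma\rceil$, with $\gamma\ge2$ fixed. The optimal cost is $\Theta(n)$.

| | Arbitrary cells | Rectangles |
|---|---|---|
| Best lower bound | $\Theta(n^{3/4}\sqrt{\log n})$ | $\Theta(n^{1/2}\log n)$ |
| True cost of any solution of (1) | $\Omega(n^{5/4}/\sqrt{\log n})$ | $\Omega(n^{3/2}/\log n)$ |

By (3), the mean value schedule $\mathbf x=\mu\mathbf 1$ costs $O(n^{3/2})$. Polynomially many rectangles therefore improve on it by a factor of at most $O(\log n)$. For normal or gamma durations, Proposition 3(c) limits the factor to $O(\log^2n)$. These statements concern the true cost of the schedule, so a sharper upper bound in the stopping rule cannot change them.

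Next assume only a finite fourth moment, and fix $\delta\in(0,1)$. Proposition 2(a) gives $B_n(K)=o(n)$ along any sequence with $\log K=o(n)$. Together with Proposition 1, this shows that the least $K$ with $B_n(K)\ge\delta Q^*$ is $e^{\Theta(n)}$. The same holds for rectangles. By Proposition 4, $e^{\Omega(n)}$ cells are also necessary for a solution of (1) to be within any fixed factor of optimal.

### 4.2. *Role of the assumptions*

The fourth moment condition admits lognormal durations, and its order cannot be lowered. Suppose that $P(X_1>t)\ge ct^{-\nu}$ for large $t$, where $2<\nu<4$. For $K\ge n^2$, the construction of Appendix A.1 then gives $B_n(K)=\Omega(n(r/\ell)^{1/2-1/\nu})$, which exceeds the fourth-root law. The argument is given at the end of that appendix.

A tardiness cost $c^t$ can be included when the session length is the sum of the mean durations, as in the experiments of Denton and Gupta (2003). Tardiness is then $(S+X_1+\dots+X_{n+1})^+$, which differs from $S$ by at most $|X_1+\dots+X_{n+1}|$. After $c^s$ is replaced by $c^s+c^t$, both $Q$ and $Q_{\mathcal P}$ change by $O(\sqrt n)$, uniformly in $\mathbf x$ and $\mathcal P$. This is negligible in Propositions 2 and 3, whose proofs also allow the cells to restrict $Z_{n+1}$.

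## 5. Summary and conclusions

For i.i.d. durations and identical costs, and under the moment and growth conditions of Section 3, the results have the following implications.

- Adaptive refinement cannot remove the exponential dependence on the number of jobs, even for a constant-factor approximation.
- The shape of the cells matters. The certified fraction of the optimal cost has order $(r\ell)^{1/4}$ for arbitrary cells and, with bounded durations, $(r\ell)^{1/2}$ for rectangles.
- For arbitrary cells, the leading term depends on the duration distribution only through its variance.
- Long sessions call for sampling, or for methods that evaluate the waiting time recursion directly, in place of one partition of the joint support.

The results are asymptotic and do not conflict with the good performance reported for seven jobs. We have not determined the leading constant for rectangles, or whether the schedule bounds in Table 1 are attained.

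## Appendices

### Appendix A: The partition constructions

All costs scale with the unit of time, so we take $\sigma=1$ unless stated otherwise. For a given $\mathbf x$, put $\bar W_i=EW_i(\mathbf m-\mathbf y)$ and $\bar S_i=ES_i(\mathbf m-\mathbf y)$. Since $E\mathbf m=0$, the recursion gives
$$y_i=\bar S_i-\bar W_i+\bar W_{i-1}.\tag{A1}$$

**Lemma 1.** *Let $\mathcal F$ be a random family of disjoint intervals of length $L$ that is constant on each cell of $\mathcal P$. Suppose that, for each $i$, the probability that a member of $\mathcal F$ starts at $i$ is at most $p$. Put $\mathbf R=\sum_{I\in\mathcal F}\mathbf R_I$. Then, for every $\mathbf x$,*
$$E[\mathbf R\cdot\mathbf X]\le(1+pL)\sum_i\bar W_i+\frac{pL(L+1)}2\sum_i\bar S_i .$$

**Proof.** Let $\bar R_i=ER_i$ and $\bar R_{n+1}=0$. Summing over the possible starting points gives $\bar R_i\le pL(L+1)/2$. The vector $\mathbf R$ increases only where an interval starts, so $\bar R_{i+1}-\bar R_i\le pL$. By (2),
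$$E[\mathbf R\cdot\mathbf X]=E[\mathbf R\cdot\mathbf m]\le\sum_i\bar W_i+\sum_i\bar R_iy_i .$$
By (A1), the last sum equals $\sum_i\bar R_i\bar S_i+\sum_i(\bar R_{i+1}-\bar R_i)\bar W_i$. ■

#### A.1. Lower bounds in Proposition 2

Fix $\beta>1$ and set
$$L=\big\lceil\beta\sqrt{\rho\ell/r}\,\big\rceil,\qquad N=\Big\lceil\frac{L+1}{2\rho}\Big\rceil,\qquad k=\Big\lfloor\frac{n-L}{NL}\Big\rfloor .$$
In both (b) and (c) we have $\ell\le\log n\le\frac12\log K$ for large $n$. Hence $L=O(\sqrt n)$, and
$$\log L\sim\log N\sim\frac\ell2,\qquad \frac n{NL}\sim\frac{2\log K}{\beta^2\ell}.\tag{A2}$$

Use quantiles of $Z_1$ to define a variable $U$ that is uniform on $\{0,\dots,L-1\}$. Starting at index $2+U$, lay out $kN$ consecutive intervals of length $L$, and divide them into $k$ consecutive groups of $N$. From each group select the interval with the largest $\mathbf R_I\cdot\mathbf X$. Ties have probability zero. Let $\mathcal P$ record $U$ and the $k$ selections, so that it has at most $LN^k$ cells.

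A starting index determines $U$, the group and the position in the group. By symmetry, Lemma 1 applies with $p=1/(NL)$. Since $pL(L+1)/2\le\rho$, it gives
$$B(\mathcal P)\ge\frac{c^wk}{1+1/N}\;E\max_{j\le N}\xi_j,\tag{A3}$$
where the $\xi_j$ are independent copies of $\xi=\sum_{i=1}^LiX_i$.

To estimate the maximum, fix $t>0$ such that a standard normal variable exceeds $t$ with probability greater than $e^{-\beta t^2/2}$. Let $q=\lfloor2\log N/(\beta^2t^2)\rfloor$, and split $\xi$ into $q$ independent sums according to $i$ modulo $q$. Each has variance $L^3/(3q)+O(L^2)$ and weights at most $L$. As $q=O(\log L)$, Lindeberg's theorem applies uniformly to these sums. For large $L$, each therefore exceeds $t\sqrt{L^3/(3q)}$ with probability at least $e^{-\beta t^2/2}$. Hence
$$P\big(\xi\ge t\sqrt{qL^3/3}\big)\ge e^{-\beta t^2q/2}\ge N^{-1/\beta}.$$
The maximum of $N$ copies reaches this level with probability tending to one. Its negative part has mean at most $E|\xi|=O(L^{3/2})$. Thus
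$$E\max_{j\le N}\xi_j\ge(1-o(1))\,\beta^{-1}\sqrt{L^3\ell/3}.\tag{A4}$$

In case (b), (A2) gives $k\sim2nr/(\beta^2\ell)\to\infty$. Therefore $\log(LN^k)\sim\beta^{-2}\log K$, and the budget is respected. Substitution in (A3) yields
$$B(\mathcal P)\ge(1-o(1))\,\beta^{-3/2}\frac2{\sqrt3}\,c^w\rho^{3/4}\,n(r\ell)^{1/4}.$$
Letting $\beta\downarrow1$ proves the lower bound in (b).

In case (c), take $\beta^2=2$. Then $n/(NL)\ge2-o(1)$, so $k\ge n/(3NL)$ for large $n$. Also
$$\log(LN^k)\le(1+o(1))\frac{\ell+\log K}2\le\Big(\frac34+o(1)\Big)\log K .$$
Equations (A2)–(A4) give the required order. ■

For the heavy tails of Section 4.2, use the parameters of case (c) and put $t=L^{2/\nu}$. Then $P(X_1>t)\ge cL^{-2}$, while $LP(X_1>t)\to0$ by Chebyshev's inequality. For each $i\ge L/2$, consider the event that $X_i$ is the only one of $X_1,\dots,X_L$ above $t$ and that $\xi-iX_i\ge-2L^{3/2}$. These events are disjoint. By independence and Chebyshev's inequality, each has probability $\Omega(L^{-2})$. Hence $P(\xi\ge Lt/4)=\Omega(1/L)$, and $E\max_j\xi_j=\Omega(L^{1+2/\nu})$. Equation (A3) now gives $B(\mathcal P)=\Omega(nL^{2/\nu-1})$, as claimed.

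#### A.2. Proof of Proposition 3(b)

Let $\tau=\lfloor\ell/r\rfloor$. Since $K\ge n^2$, we have $\tau\le n/2$. Let $L=2^{d+1}$ be the largest power of two with $L^2\le\tau$, and put $k=\lfloor n/\tau\rfloor-1\ge n/(3\tau)$.

Split $Z_1$ at quantiles to obtain $U$ uniform on $\{0,\dots,\tau-1\}$. For $j=1,\dots,k$, take a window of $2^d-1$ jobs starting at $2+U+(j-1)\tau$.

In each window carry out a binary search. Split the duration of the middle job at its median. If that job is *long* (above the median), continue with the jobs to its left. If it is *short*, continue with those to its right. After $d$ splits the search ends at one of the $2^d$ gaps of the window, counting its two ends. This gap is uniformly distributed and independent of $U$. All examined short jobs lie to its left, and all examined long jobs lie to its right.

The resulting partition is rectangular and has $\tau2^{dk}$ cells. Since $\log\tau\sim\ell$, the logarithm of this number is at most
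$$\tfrac12(1+n/\tau)\log\tau=(1+o(1))\frac{\ell+\log K}2<\log K .$$

For each window, put into $\mathcal F$ the interval of length $L$ that starts immediately after the final gap. These intervals are disjoint and lie in $\{1,\dots,n\}$, because $2^d+L\le\tau$. The gaps are identically distributed and $U$ is uniform, so Lemma 1 applies with $p=1/\tau$.

An examined long job has $m_i=\alpha$ and ramp weight at least $L/2$. The examined short jobs lie outside the intervals, and unexamined jobs have $m_i=0$. Each window has on average $d/2$ examined long jobs. Hence $E[\mathbf R\cdot\mathbf X]\ge k\alpha dL/4$.

Both coefficients in Lemma 1 are at most two. Since $d=\Theta(\ell)$ and $L=\Theta(\sqrt\tau)$,
$$B(\mathcal P)\ge \frac{c_{\min}k\alpha dL}{8}=\Omega\Big(\frac{n\ell}{\sqrt\tau}\Big)=\Omega\big(n\sqrt{r\ell}\big).\qquad■$$

### Appendix B: Proofs

In this appendix $\lambda=\log(1/s)$. We write $p$ for the probability of the cell that contains $\mathbf Z$, so that $E\log(1/p)\le\log K$.

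#### B.1. Proof of Proposition 2(a)

**Lemma 2.** *Let $\sigma=1$ and $EX_1^4<\infty$, and fix $\beta\in(1,3/2]$. As $s\downarrow0$, uniformly in $n$, $K$ and partitions with at most $K$ cells,*
$$ET(\mathbf m-\beta s\mathbf 1)\le\frac{3\beta^4\lambda}{4s^3}\log K+o(ns).$$

**Proof.** *Step 1: truncation.* Put
$$\phi=E[X_1^4;\,|X_1|>s^{-1/2}],\qquad D=\max(s^{-1/2},\,\phi^{1/4}/s).$$
Then $\phi\to0$, $sD\to0$ and $E[X_1^2;|X_1|>D]\le\phi/D^2=o(s^2)$.

Let $Y_i$ be $X_i1_{\{|X_i|\le D\}}$ minus its mean, and let $\mathbf u=E[\mathbf Y\mid\mathcal P]$. Subadditivity, Jensen's inequality and (3) give
$$\begin{aligned}ET(\mathbf m-\beta s\mathbf 1)&\le ET(\mathbf u-s\mathbf 1)+ET(\mathbf X-\mathbf Y-(\beta-1)s\mathbf 1)\\&=ET(\mathbf u-s\mathbf 1)+o(ns).\end{aligned}$$

Since $|Y_i|\le2D$ and $EY_i^2\le1$, we have $Ee^{tY_i}\le1+\frac12t^2e^{2|t|D}$. Thus, for any fixed $C$,
$$\log Ee^{\mathbf a\cdot\mathbf Y}\le(1+o(1))\|\mathbf a\|_2^2/2\qquad\text{when }\|\mathbf a\|_\infty\le Cs.\tag{B1}$$
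In particular, for small $s$ and an interval $I$ of length $L\ge\lambda/(2s^2)$,
$$\log Ee^{\theta\mathbf R_I\cdot\mathbf Y}\le\beta\theta^2L^3/6\qquad\text{when }0\le\theta L\le 5s.\tag{B2}$$

Define $G_I=\mathbf R_I\cdot(\mathbf Y-s\mathbf 1)$ and $g_I=E[G_I\mid\mathcal P]$. Note that $\|\mathbf R_I\|_1\ge L^2/2$. Set
$$H=2\beta\lambda,\qquad A=\frac{3\beta^2H^2}{8s^3},\qquad\Gamma=\frac{\beta A}H=\frac{3\beta^4\lambda}{4s^3},\qquad\Lambda=\frac{100\lambda}{s^2}.$$
Maximizing over $L$ shows that, for all $\eta,L\ge0$,
$$\sqrt{2\beta\eta/3}\;L^{3/2}-sL^2/2\le\frac{3\beta^2\eta^2}{8s^3}=A\,(\eta/H)^2.\tag{B3}$$
Call an interval *short* if $L\le\lambda/s^2$, *long* if $L>\Lambda$, and *medium* otherwise.

*Step 2: charging busy periods to entropy.* Fix a cell. Let $\eta_I$ be the relative entropy of the conditional law of $(Y_i)_{i\in I}$ on this cell with respect to its unconditional law. We use two standard facts (Boucheron *et al.*, 2013, Chapter 4). First, relative entropy with respect to a product measure is superadditive. The conditional law of $\mathbf Y$ has density at most $1/p$, so $\sum_{I\in\mathcal F}\eta_I\le\log(1/p)$ for any disjoint family. Second, the variational formula for relative entropy gives
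$$\theta\,\mathbf R_I\cdot\mathbf u\le\eta_I+\log Ee^{\theta\mathbf R_I\cdot\mathbf Y}.\tag{B4}$$

For a short interval take $\theta=1/\Gamma$, so that $\theta L\le4s/3$. By (B1) and $\|\mathbf R_I\|_2^2\le L\|\mathbf R_I\|_1$, the last term of (B4) is at most $\theta s\|\mathbf R_I\|_1$. Hence $g_I\le\Gamma\eta_I$.

For a medium interval with $0<\eta_I\le H$, take $\theta=\sqrt{6\eta_I/(\beta L^3)}$, so that $\theta L\le\sqrt{12}\,s$. Equations (B2) and (B4) give $\mathbf R_I\cdot\mathbf u\le\sqrt{2\beta\eta_I/3}\,L^{3/2}$. By (B3),
$$g_I\le A(\eta_I/H)^2\le\Gamma\eta_I .$$
If $\eta_I=0$, then $g_I\le0$. If $\eta_I>H$, then $\beta A\le\Gamma\eta_I$. Every medium interval therefore satisfies
$$g_I\le\Gamma\eta_I+(g_I-\beta A)^+ .$$

Apply these bounds to the family $\mathcal F$ that attains (2) for $\mathbf u-s\mathbf 1$. This family is constant on each cell, so Jensen's inequality yields
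$$ET(\mathbf u-s\mathbf 1)\le\Gamma\log K+\sum_{I\text{ long}}EG_I^++E\sum_{\substack{I\in\mathcal F\\ I\text{ medium}}}(G_I-\beta A)^+.\tag{B5}$$
It remains to show that the last two terms are $o(ns)$. We repeatedly use $z^+\le e^{\theta z}/\theta$ for $\theta>0$.

*Step 3: long intervals.* With $\theta=s/L$, (B2) gives $EG_I^+\le(L/s)e^{-s^2L/4}$. There are at most $n$ intervals of each length. The sum over $L>\Lambda$ is $O(n\lambda s^{20})$.

*Step 4: medium intervals.* Cut the indices into consecutive blocks of length $h=\lfloor s^{-2}\rfloor$. For a medium interval $I$, let $I'$ be the union of the full blocks contained in $I$. For small $s$, its length lies between $\lambda/(2s^2)$ and $\Lambda$.

The vector $\boldsymbol\Delta_I=\mathbf R_I-\mathbf R_{I'}$ is nonnegative. Its entries are at most $h$ on $I'$, and at most $\Lambda$ on the fewer than $2h$ other indices of $I$. Thus $\|\boldsymbol\Delta_I\|_2^2\le3h\Lambda^2$, and
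$$(G_I-\beta A)^+\le(G_{I'}-A)^++\big(\boldsymbol\Delta_I\cdot\mathbf Y-(\beta-1)A\big)^+.\tag{B6}$$

For the first term, let $L=|I'|$ and $\theta=\sqrt{6H/(\beta L^3)}$, so that $\theta L\le\sqrt{24}\,s$. Inequality (B3) with $\eta=H$ gives $\theta(A+sL^2/2)\ge2H$. By (B2),
$$E(G_{I'}-A)^+\le\theta^{-1}e^{-H}=O(\lambda s^{2\beta-3}).$$
Disjoint intervals $I$ give distinct intervals $I'$. There are at most $(n/h)(\Lambda/h)=O(n\lambda s^2)$ possible intervals $I'$. Their total contribution is $O(n\lambda^2s^{2\beta-1})=o(ns)$.

For the second term of (B6), take $\theta=Cs/\Lambda$ with $C=1000/(\beta-1)$. Then $\theta(\beta-1)A\ge10\lambda$, and (B1) gives $\log Ee^{\theta\boldsymbol\Delta_I\cdot\mathbf Y}\le3C^2$. The term therefore has mean $O(\lambda s^7)$. Summing over at most $n\Lambda$ intervals gives $o(ns)$. The lemma now follows from (B5). ■

To finish the proof of Proposition 2(a), take $s=(9r\ell/(16\rho))^{1/4}$. Then $\lambda\sim\ell/4$ and $\sqrt n=o(ns)$. Use (4) with slack $\beta s$, together with Lemma 2:
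$$\frac{B(\mathcal P)}{c^w}\le(\beta^4+o(1))\,n\Big(\rho s+\frac{3r\ell}{16s^3}\Big)=(\beta^4+o(1))\frac2{\sqrt3}\rho^{3/4}n(r\ell)^{1/4}.$$
Let $\beta\downarrow1$. ■

#### B.2. Proof of Proposition 3(a) and (c)

**Lemma 3.** *Let $Y_i=\psi(Z_i)$ be centered, with $|Y_i|\le1$. Let $\mathbf u=E[\mathbf Y\mid\mathcal P]$, where $\mathcal P$ is a rectangular partition with at most $K$ cells. For small $s$,*
$$ET(\mathbf u-s\mathbf 1)\le\frac{240\lambda}s\log K+O(ns^2),$$
*with absolute constants.*

**Proof.** Suppose that the $i$th side of a cell has probability $q_i$, so that $p=\prod_iq_i$. Because $Y_i$ is centered,
$$|u_i|\le\min\Big(1,\frac{1-q_i}{q_i}\Big)\le2(1-q_i)\le2\log(1/q_i).$$
Hence $\sum_i|u_i|\le2\log(1/p)$.

For an interval $J$, put $M_J=\sum_{i\in J}u_i$ and $V_J=\sum_{i\in J}|u_i|$. The coordinates remain independent within a rectangle, so
$$E\prod_{i\in J}(1+\theta u_i)=E\prod_{i\in J}(1+\theta Y_i)=1.$$
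Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and $u_i^2\le|u_i|$, it follows that
$$E\exp(\theta M_J-\theta^2V_J)\le1\qquad\text{for }0\le\theta\le1/2.\tag{B7}$$

Let $I$ be a busy period of $\mathbf u-s\mathbf 1$, and let $J$ be the initial segment of $I$ that maximizes $M_J$. Then $M_J\ge M_I>s|I|\ge s|J|$. Every waiting time in $I$ is at most $M_J$, so the total waiting in $I$ is at most $|I|M_J\le M_J^2/s$.

Call an interval $J$ *exceptional* if $M_J>s|J|$ and $M_J^2>120\lambda V_J$. The busy periods whose segments are not exceptional contribute at most $240\lambda s^{-1}\log(1/p)$ in total. An exceptional segment of length $L$ contributes at most $L^2/s$.

If $J$ is exceptional, then $M_J\le V_J$ implies $V_J>120\lambda\ge1$. Put $j=\lceil V_J\rceil$, so that $120\lambda<j\le L$ and $M_J^2>60\lambda j$. For $\theta_j=\sqrt{15\lambda/j}<1/2$, we obtain
$$\theta_jM_J-\theta_j^2V_J>30\lambda-15\lambda=15\lambda.$$
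By (B7) and a union bound over $j$, the probability that $J$ is exceptional is at most $Ls^{15}$. It is also at most $e^{-s^2L/2}$, because Jensen's and Hoeffding's inequalities give $Ee^{sM_J}\le e^{s^2L/2}$.

The expected contribution of exceptional intervals is therefore at most
$$\frac ns\Big(\sum_{L\le s^{-3}}L^3s^{15}+\sum_{L>s^{-3}}L^2e^{-s^2L/2}\Big)=O(ns^2).\qquad■$$

For part (a), rescale time so that $|X_i|\le1$. Apply Lemma 3 and (4) with $s=\sqrt{r\ell}$. Here $\lambda\le\ell$ and $\sqrt n=O(ns)$, so $B(\mathcal P)=O(ns)$.

For part (c), truncate $X_i$ at $D=C\ell$ and center it to obtain $Y_i$. For a sufficiently large constant $C$, the variance of $X_i-Y_i$ is at most $r$. Put $s=r^{1/2}\ell^{3/2}$. Apply Lemma 3 to $\mathbf Y/(2D)$ with slack $s/(2D)$, and apply (3) to $\mathbf X-\mathbf Y$. As in Step 1 of Lemma 2, this gives
$$ET(\mathbf m-2s\mathbf 1)=O\Big(\frac{D^2\ell\, nr}s+ns^2+\frac{nr}s\Big)=O(ns).$$
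Equation (4) completes the proof. ■

#### B.3. Proof of Proposition 4

Let $\sigma=1$, $b_0=0$ and $b_i=y_1+\dots+y_i$. By (A1), $-\bar W_i\le b_i\le\sum_j\bar S_j$. For $1\le L\le n/2$, it follows that
$$\sum_{i=L}^n(b_i-b_{i-L})=\sum_{i=n-L+1}^nb_i-\sum_{i=0}^{L-1}b_i\le \frac{L\,Q_{\mathcal P}(\mathbf x)}{c_{\min}}.$$
The sum on the left has at least $n/2$ terms. Their average is therefore at most $qL$, where
$$q=\frac2n\Big(\frac{Q_{\mathcal P}(\mathbf x)}{c_{\min}}+\sqrt n\Big).$$

The function $f(z)=E(X_1+\dots+X_L-z)^+$ is convex and nonincreasing. For $z\ge0$ it satisfies $f(z)\ge c_0\sqrt L-z$, where
$$c_0=\inf_{L\ge1}L^{-1/2}E(X_1+\dots+X_L)^+ .$$
We have $c_0\le1$, and $c_0>0$ by the central limit theorem. Since $EW_i(\mathbf X-\mathbf y)\ge f(b_i-b_{i-L})$, Jensen's inequality gives
$$Q(\mathbf x)\ge c^w\,\frac n2\,\big(c_0\sqrt L-qL\big).$$

If $q\le c_0/2$, choose $L=\lfloor c_0^2/(4q^2)\rfloor$. Then $L\ge1$, and $L\le n/2$ because $q^2\ge4/n$. The bracket is at least $c_0\sqrt L/2\ge c_0^2/(8q)$.

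If $q>c_0/2$, Proposition 1 gives $Q(\mathbf x)\ge c_{\min}\alpha n\ge c_{\min}\alpha c_0n/(2q)$.

In both cases $Q(\mathbf x)=\Omega(n/q)$, which is the first assertion. The second follows from $Q^*=\Theta(n)$. ■
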